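\documentclass[english]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Cubic Newton Steps for Finite Mixture Models:\\ An Elementary Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ibrahim and Mazumder proved a worst-case $O(1/k^2)$ rate for a cubic regularized Newton method that computes maximum likelihood mixture proportions under shape constraints. We give a short proof of their theorem, with inexact steps and an adaptive regularization parameter included, and with slightly better constants. The proof rests on the fact that $\log(1+x)$ lies below its cubic Taylor polynomial on its entire domain. It uses neither the theory of self-concordant functions nor a multivariate Taylor formula. The same point of view shortens the proof of local quadratic convergence, and shows that the method has a global linear rate whose constants do not involve the data matrix.
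\end{abstract}

\section{Introduction}
We revisit the convergence theory of a second order method for a basic task in density estimation: fitting the weights of a mixture $\sum_{i=1}^M w_i\psi_i(x)$ whose component densities $\psi_1,\dots,\psi_M$ are given.

\subsection{Learning constrained mixture proportions}
For observations $X_1,\dots,X_N$, put $B_j:=(\psi_1(X_j),\dots,\psi_M(X_j))^\top\in\R^M_+$. The maximum likelihood weights solve
\begin{equation}\label{problem}
\min_w~~ f(w):=-\frac1N\sum_{j=1}^N\log\la B_j,w\ra\qquad\text{s.t.}\quad w\in\cC,
\end{equation}
where $\cC$ is a closed convex subset of the unit simplex. With a Bernstein basis, polyhedral choices of $\cC$ express shape constraints such as monotonicity and convexity.

Wang, Ibrahim and Mazumder~\cite{WIM} solve~\eqref{problem} by Newton steps with a cubic penalty measured in the local Hessian norm. Their main theorem~\cite[Theorem~3.3]{WIM} bounds the optimality gap after $k$ steps by $O(1/k^2)$ plus a weighted sum of the errors made along the way. Its proof has three parts. Self-concordance shows that the regularization parameter stays bounded. An integral Taylor formula, with an estimate of $\na^3f$ along the segment from the iterate to an optimal solution, gives a one-step recursion. Finally, the recursion is solved by means of products of step lengths.

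\subsection{Contributions}
Our observation is that the third derivative need not be followed along this segment, because the fourth derivative of the logarithm has a fixed sign. Together with concavity, this gives
\begin{equation}\label{key}
\tau\log(1+u)~\le~\log(1+\tau u)~\le~\tau u-\frac{(\tau u)^2}{2}+\frac{(\tau u)^3}{3}
\qquad\text{for all } u>-1,\ \tau\in[0,1].
\end{equation}
Let $u$ be the relative change in the likelihood of one observation between the current iterate and an optimal solution, and average~\eqref{key} over the observations. The left side becomes $\tau$ times the optimality gap. The first two terms on the right become the decrease predicted by the Newton model, and the last term is $O(\tau^3)$. This is the required recursion, and a telescoping sum finishes the proof (Theorem~\ref{thm:global}). A second scalar inequality takes the place of self-concordance in bounding the regularization parameter (Lemma~\ref{lem:L}). Both statements imply their counterparts in~\cite{WIM}.

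We add two results on which the main theorem does not depend. Theorem~\ref{thm:local} recovers the local quadratic rate of~\cite{WIM} without matrix inequalities or a rank assumption. Proposition~\ref{prop:linear} shows that the method, with exact steps, converges linearly.

\subsection{Related Work}
Global rates for cubic regularization go back to Nesterov and Polyak~\cite{NP}, and we keep their idea of testing the model on the segment that leads to an optimal solution. Our step lengths on this segment, starting with a full step, are those of Ghadimi, Liu and Zhang~\cite{GLZ}. Polynomial weights for inexact steps appear in the work of Doikov and Nesterov~\cite{DN}. These papers assume a Lipschitz continuous Hessian, which $f$ need not have.

Hanzely et al.~\cite{Hanzely} give a short $O(1/k^2)$ analysis of exact, unconstrained cubic steps in the local norm; see also~\cite{ZFCG} for a version with weak learners. The analysis in~\cite{Hanzely} needs a global cubic upper bound on the objective, and its authors point out that $-\log x$ has none. We are not aware of an earlier proof of the main theorem of~\cite{WIM} other than the original one. The one-sided Taylor bound in~\eqref{key} is classical, and bounds of this kind are used for a different purpose in~\cite{FF}.

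From~\cite{WIM} we retain the use of relative changes in likelihood, the estimate of the step size that opens the proof of Lemma~\ref{lem:L}, and the plan of adding two optimality conditions in the local analysis. Proposition~\ref{prop:linear} absorbs the higher order terms of the model into the curvature of $f$, as in~\cite{GLZ,KSJ}. Its two-phase form is familiar from damped Newton methods~\cite{NN}, and Zhao and Freund~\cite{ZF} obtain data-independent guarantees for the Frank-Wolfe method on such objectives.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} writes the objective and its model in terms of relative changes. Section~\ref{sec:method} recalls the algorithm and states the guarantees. The proofs, which invoke no result from the papers above, are in Appendix~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:prelim}
Products, quotients, powers and logarithms of vectors in $\R^N$ are taken entrywise. For $x\in\R^N$, let $\av(x):=\frac1N\sum_jx_j$ and $\|x\|:=\av(x^2)^{1/2}$. We use the Cauchy-Schwarz inequality and the standard bounds
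\begin{equation}\label{norms}
\|x\|^3\le\av(|x|^3),\qquad \|x\|_\infty\le\sqrt N\,\|x\|.
\end{equation}
For a positive semidefinite matrix $A$, let $\|z\|_A:=(z^\top Az)^{1/2}$. We set $f(w)=\infty$ if $\la B_j,w\ra=0$ for some $j$.

Let $w,y\in\cC$ with $f(w)<\infty$. The cubic model of $f$ at $w$, with parameter $L>0$, is
\[
h_L(y,w):=f(w)+\na f(w)^\top(y-w)+\frac12\|y-w\|^2_{\na^2f(w)}+\frac L6\|y-w\|^3_{\na^2f(w)}.
\]
Define the vector of relative changes $r=r(y,w)\in\R^N$ by $r_j:=\la B_j,y-w\ra/\la B_j,w\ra$. Differentiating~\eqref{problem} gives $\na f(w)^\top(y-w)=-\av(r)$ and $\|y-w\|_{\na^2f(w)}=\|r\|$. Hence
\begin{equation}\label{rel}
f(y)=f(w)-\av\big(\log(1+r)\big),\qquad
h_L(y,w)=f(w)-\av\Big(r-\frac{r^2}{2}\Big)+\frac L6\|r\|^3 .
\end{equation}

\subsection{Preliminaries on the logarithm}
We need two inequalities. In each line, the equality is checked by differentiation:
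\begin{align}
x-\frac{x^2}{2}+\frac{x^3}{3}-\log(1+x)&=\int_0^x\frac{t^3}{1+t}\,dt~\ge~0&&\text{for }x>-1,\label{log1}\\
x-\frac{x^2}{2}-\log(1+x)&=-\int_0^x\frac{t^2}{1+t}\,dt~\le~\frac43|x|^3&&\text{for }x\ge-\frac34.\label{log2}
\end{align}
Inequality~\eqref{key} follows from the concavity of the logarithm and~\eqref{log1} with $x=\tau u$.

\section{The cubic-regularized Newton method for Problem~\eqref{problem}}\label{sec:method}
Algorithm~\ref{alg} is the method of~\cite{WIM}. We abbreviate $h_k(y):=h_{L_k}(y,w^k)$.

\begin{algorithm}[h!]
\caption{The cubic regularized Newton method of~\cite{WIM}}\label{alg}
\textbf{Input}: $w^0\in\cC$ with $f(w^0)<\infty$; $L_0>0$; $\beta>1$; tolerances $\gamma_k,\rho_k\ge0$. Put $w^1:=w^0$.

\textbf{For} $k=1,2,\dots$
\begin{enumerate}
\item Initialize $L_k:=L_{k-1}$.
\item Compute $y^k\in\cC$ that approximately minimizes $h_k$ over $\cC$.
\item \textbf{If} $f(y^k)\le h_k(y^k)+\gamma_k$, choose any $w^{k+1}\in\cC$ with $f(w^{k+1})\le\min\{f(w^k),\,f(y^k)+\rho_k\}$.

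\textbf{Else}, multiply $L_k$ by $\beta$ and return to Step~2.
\end{enumerate}
\end{algorithm}

For the accepted values of $y^k$ and $L_k$, the error in the sub-problem and the total error of iteration $k$ are
\[
\delta_k:=h_k(y^k)-\min_{y\in\cC}h_k(y),\qquad E_k:=\gamma_k+\rho_k+\delta_k.
\]

\subsection{Computational guarantees}
All iterates lie in $X^0:=\{w\in\cC:f(w)\le f(w^0)\}$. This set is compact, since $f$ is lower semicontinuous. In particular, Problem~\eqref{problem} has an optimal solution $w^*\in X^0$. We write $f^*:=f(w^*)$ and $\bar L:=\sup_{k\ge0}L_k$.

\subsubsection{A global sublinear convergence rate}
As in~\cite{WIM}, we ask that Step~2 does no worse than the trivial choice $y^k=w^k$.

\begin{assumption}\label{ass}
Every point $y^k$ computed in Step~2 satisfies $h_k(y^k)\le f(w^k)$.
\end{assumption}

\begin{lemma}[Boundedness of $L_k$]\label{lem:L}
Under Assumption~\ref{ass}, the test in Step~3 succeeds whenever $L_k\ge12N$. Consequently every iteration terminates, and $\bar L\le\max\{12\beta N,L_0\}$.
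\end{lemma}

For $\beta\in(1,2)$ this implies the bound $\bar L\le\max\{48N,L_0\}$ of~\cite[Lemma~3.2]{WIM}. The constants in the main theorem of that paper are
\begin{align*}
C_1&:=\sup_{w\in X^0}\frac1N\sum_{j=1}^N\max\Big\{\Big|\frac{\la B_j,w-w^*\ra}{\la B_j,w\ra}\Big|^3,\ \Big|\frac{\la B_j,w-w^*\ra}{\la B_j,w^*\ra}\Big|^3\Big\},\\
C&:=\frac13\max\big\{(1+\bar L/2)\,C_1,\ f(w^0)-f^*\big\}.
\end{align*}
The denominators are positive on the compact set $X^0$, so $C_1$ is finite. Assumption~\ref{ass} is needed only to ensure, through Lemma~\ref{lem:L}, that the iterations terminate and that $C$ is finite.

\begin{theorem}[Global sublinear convergence]\label{thm:global}
For all $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{main}
f(w^{k+1})-f^*\le\frac{27\,C\,k}{(k+2)^3}+\frac1{(k+2)^3}\sum_{i=1}^k(i+2)^3E_i .
\end{equation}
In particular, the bound of~\cite[Theorem~3.3]{WIM} holds:
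\[
f(w^{k+1})-f^*\le\frac{30\,C}{(k+2)^2}+\frac1{(k+1)^3}\sum_{i=1}^k(i+3)^3E_i .
\]
\end{theorem}

The proof uses only the first entry of each of the two maxima that define $C_1$ and $C$, so the second entries may be deleted.\footnote{The proof in~\cite{WIM} uses $f(w^0)-f^*\le C$, whereas the definition of $C$ gives only $f(w^0)-f^*\le3C$. This point does not arise here, because the initial gap drops out of our recursion.} The next statement is immediate from~\eqref{main}.

\begin{corollary}
Suppose Assumption~\ref{ass} holds and $\sup_k k^3E_k<\infty$, as is the case when $\sum_kk^3E_k<\infty$. Then $f(w^k)-f^*=O(1/k^2)$.
\end{corollary}

\subsubsection{A local quadratic convergence rate}
Let $H_*:=\na^2f(w^*)$. We allow $H_*$ to be singular, in which case $\|\cdot\|_{H_*}$ is a seminorm.

\begin{theorem}[Local quadratic convergence]\label{thm:local}
Suppose that $E_k=0$ and $w^{k+1}=y^k$ for all $k$, and let $\kappa\ge3\sqrt N+2\bar L$. If $\kappa\|w^K-w^*\|_{H_*}\le1$ for some $K\ge1$, then
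\[
\|w^{k+1}-w^*\|_{H_*}\le\kappa\,\|w^k-w^*\|_{H_*}^2\qquad\text{for all }k\ge K.
\]
\end{theorem}

The choice $\kappa=6\sqrt N+2\bar L$ gives~\cite[Theorem~3.5]{WIM}.

\subsubsection{A global linear convergence rate}
The constant $C_1$ depends on the data and can be very large. The following bound avoids it.

\begin{proposition}\label{prop:linear}
Under Assumption~\ref{ass}, let $\theta:=(2+\bar L^{1/2}N^{-1/4})^{-1}$. Then for all $k\ge1$,
\[
f(w^{k+1})\le f(w^k)-\frac\theta2\min\Big\{f(w^k)-f^*,\ \frac1{8N}\Big\}+E_k .
\]
\end{proposition}

Thus, if $E_k=0$ for all $k$, the gap exceeds $1/(8N)$ in at most $16N(f(w^0)-f^*)/\theta$ iterations. Each later iteration multiplies it by at most $1-\theta/2$. For fixed $\beta$ and $L_0=O(N)$, Lemma~\ref{lem:L} gives $1/\theta=O(N^{1/4})$.

\appendix
\section{Postponed Proofs}\label{sec:proofs}

\subsection{Proofs of the main guarantee}

\subsubsection{Proof of Lemma~\ref{lem:L}}
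Suppose $L_k\ge12N$, and let $s:=r(y^k,w^k)$. By Assumption~\ref{ass} and~\eqref{rel},
\[
(L_k/6)\|s\|^3\le\av(s)\le\|s\|,\qquad\text{so}\qquad\|s\|_\infty^2\le N\|s\|^2\le 6N/L_k\le1/2.
\]
Hence~\eqref{log2} applies to every entry of $s$. Since $\av(|s|^3)\le\|s\|_\infty\|s\|^2\le\sqrt N\|s\|^3$, we get from~\eqref{rel} that
\[
f(y^k)-h_k(y^k)\le\frac43\av(|s|^3)-\frac{L_k}6\|s\|^3\le\Big(\frac43\sqrt N-2N\Big)\|s\|^3\le0 .
\]
So the test succeeds. The parameter is therefore multiplied by $\beta$ only while it is below $12N$, which gives the remaining claims.\qed

\subsubsection{Proof of Theorem~\ref{thm:global}}
Let $\eps_k:=f(w^k)-f^*\ge0$ and $u:=r(w^*,w^k)$. The entries of $u$ exceed $-1$, and $\eps_k=\av(\log(1+u))$ by~\eqref{rel}. For $\tau\in[0,1]$, the point $z:=w^k+\tau(w^*-w^k)$ lies in $\cC$ and has $r(z,w^k)=\tau u$. Step~3 and the definition of $\delta_k$ give $f(w^{k+1})\le h_k(z)+E_k$, which by~\eqref{rel} reads
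\begin{equation}\label{step}
\eps_{k+1}\le\eps_k-\av\Big(\tau u-\frac{(\tau u)^2}2\Big)+\frac{L_k}6\tau^3\|u\|^3+E_k .
\end{equation}
By~\eqref{key}, the average in~\eqref{step} is at least $\tau\eps_k-\tau^3\av(u^3)/3$. Both $\av(u^3)$ and $\|u\|^3$ are at most $\av(|u|^3)\le C_1$, by~\eqref{norms}. Therefore
\[
\eps_{k+1}\le(1-\tau)\eps_k+C\tau^3+E_k .
\]
Take $\tau=3/(k+2)$ and multiply by $(k+2)^3$:
\[
(k+2)^3\eps_{k+1}\le(k-1)(k+2)^2\,\eps_k+27C+(k+2)^3E_k .
\]
The coefficient of $\eps_k$ equals $k^3+3k^2-4$. It vanishes for $k=1$ and never exceeds $(k+1)^3$. Summing over the iterations yields $(k+2)^3\eps_{k+1}\le27Ck+\sum_{i=1}^k(i+2)^3E_i$, which is~\eqref{main}.\qed

\subsection{Proofs of the additional guarantees}

\subsubsection{Proof of Theorem~\ref{thm:local}}
Fix $k$ with $\kappa\|w^k-w^*\|_{H_*}\le1$. It is enough to prove the inequality for this $k$, since the same condition then holds for $k+1$. Let $u:=r(w^*,w^k)$, $s:=r(w^{k+1},w^k)$ and $d:=u-s$.

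By optimality, the derivative of $h_k$ at $w^{k+1}$ in the direction $w^*-w^{k+1}$ is nonnegative. So is the derivative of $f$ at $w^*$ in the opposite direction. By~\eqref{rel}, these two conditions are
\[
\av\big(d(s-1)\big)+\frac{L_k}2\|s\|\av(ds)\ge0,\qquad\av\Big(\frac d{1+u}\Big)\ge0 .
\]
The function $t\mapsto\|s+td\|^3$ is convex, and comparing its derivatives at $0$ and $1$ gives $\|s\|\av(ds)\le\|u\|\av(du)\le\|u\|^2\|d\|$. Now add the two conditions and use $s-1+\frac1{1+u}=\frac{u^2}{1+u}-d$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{dbound}
\|d\|\le\Big\|\frac{u^2}{1+u}\Big\|+\frac{\bar L}2\|u\|^2 .
\end{equation}

It remains to move the base point to $w^*$. Let $v:=r(w^k,w^*)$, so that $\|v\|=\|w^k-w^*\|_{H_*}$ and $\|v\|_\infty\le\sqrt N\|v\|\le1/3$. Since $(1+u)(1+v)=1$, we have
\[
u=-\frac v{1+v},\qquad\frac{u^2}{1+u}=\frac{v^2}{1+v},\qquad r(w^{k+1},w^*)=-(1+v)\,d .
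\]
With $\|v^2\|\le\sqrt N\|v\|^2$, inequality~\eqref{dbound} now gives
\[
\|w^{k+1}-w^*\|_{H_*}\le\frac43\|d\|\le\frac43\Big(\frac32\sqrt N+\frac98\bar L\Big)\|v\|^2\le\kappa\|v\|^2 .\tag*{\qed}
\]

\subsubsection{Proof of Proposition~\ref{prop:linear}}
Let $\eps_k$ and $u$ be as in~\eqref{step}, and put $m:=\sqrt N\|u\|\ge\|u\|_\infty$. For $-1<x\le m$,
\[
x-\log(1+x)=\int_0^x\frac t{1+t}\,dt\ge\frac{x^2}{2(1+m)} .
\]
Hence $\av(u)\ge\eps_k+\|u\|^2/(2(1+m))$, and~\eqref{step} gives
\[
\eps_k-\eps_{k+1}+E_k\ge\tau\eps_k+\frac{\tau\|u\|^2}2\Big[\frac1{1+m}-\tau-\frac{\bar L\tau^2\|u\|}3\Big].
\]
Let $\lambda:=\bar L^{1/2}N^{-1/4}$, so that $\theta=1/(2+\lambda)$, and take $\tau=\theta/(1+m)$. Since $\|u\|\le(1+m)/\sqrt N$ and $\lambda\theta\le1$,
\[
\tau+\frac{\bar L\tau^2\|u\|}3\le\frac{\theta+\lambda^2\theta^2/3}{1+m}\le\frac{\theta(1+\lambda/3)}{1+m}\le\frac1{2(1+m)} .
\]
It follows that
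\[
\eps_k-\eps_{k+1}+E_k\ge\frac{\theta\,\eps_k}{1+m}+\frac\theta{4N}\Big(\frac m{1+m}\Big)^2 .
\]
If $m\le1$, the first term on the right is at least $\theta\eps_k/2$. If $m>1$, the second term is at least $\theta/(16N)$.\qed

\end{document}
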